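# Honest introductions and tangled lies in dynamic epistemic logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The agent-update frames of Singh, Lodaya, and Khemani (2022) add agents, remove them, and deceive some agents about others. We determine how much expressive power comes from the deception. Initial models are *honest*: their relations are symmetric and transitive, as in S5 with possibly absent agents. We consider any set of frames that contains all honest (symmetric) frames and is closed under adding onlookers.

Only two logics arise. If each sequence of frames from the set nests errors to a bounded depth, the logic is *reversible PDL*, in which only symmetric programs are iterated. Otherwise it is full PDL, and the set can reproduce the effect of every agent update on honest models. One rumour, believed by one agent and doubted by another, is enough for this.

With two agents and one fluent, the two logics differ on finite S5 models. It follows that the standard logic of S5 action models with common knowledge is strictly weaker than epistemic PDL, even when private announcements are added. We also show that, over honest models, every PDL program with propositional tests can be effectively made reversible or is NL-complete to evaluate.

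> *If falsehood had, like truth, but one face only, we should be upon better terms.* Montaigne, *Of Liars*

## 1 Introduction

Dynamic epistemic logic describes an action by a finite frame of events, and computes its effect by a product with a Kripke model (Baltag, Moss, & Solecki, 1998; van Ditmarsch, van der Hoek, & Kooi, 2008). Singh et al. (2022) let the population change as well. In their sum-product update a newcomer inherits beliefs from those who watch it arrive. It may arrive only in someone's imagination, like the gruffalo with which a mouse frightens a fox. They point out that observation and deception can be nested to any depth, and leave the classification of such updates for further work.

Does deeper deception let one say more?

A related question is older. Van Benthem, van Eijck, and Kooi (2006) showed that epistemic propositional dynamic logic (PDL) absorbs all product updates, and asked about weaker languages that absorb updates. Baltag, Moss, and Solecki (2022) record as open whether PDL is stronger than their logics of actions with common knowledge.

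In this article we classify *libraries*, which are sets of frames that contain the honest frames and allow onlookers to be added. Over honest initial models there are two cases.

- **Bounded deception adds nothing.** If each sequence of frames has a finite level of deception, the library defines exactly the properties of reversible PDL. Honest frames alone already define all of these.
- **Unbounded deception adds everything.** If one sequence has infinite level, the library reproduces every sequence of agent updates up to isomorphism. It then defines exactly the properties of PDL.

For libraries whose preconditions can be freely changed, the second case holds exactly when some frame has a one-way arrow on a cycle. We call such a frame *tangled*. The two cases differ in expressive power already with two agents and one fluent. Checking a fixed formula takes logarithmic space in the first case, and can be NL-complete in the second.

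This answers the question of Baltag et al. positively for iteration-free logics of transitive untangled actions, which include S5 actions and private announcements. With three agents and two fluents, we also show that honestly changing the population is strictly more expressive than S5 actions with common knowledge.

Section 2 fixes notation. Section 3 introduces honest and tangled frames, levels and reversible programs. Section 4 works out what sequences of frames can do. Section 5 contains the main theorems, and Section 6 compares them with earlier work.

## 2 Background

Fix a countably infinite supply of agents and a finite set $Prop$ of fluents.

**Definition 1 (Kripke model).** A model over a finite set $A$ of agents is $M=(S,\{R_a\},I)$, where each $R_a\subseteq S\times S$ is transitive and $I:Prop\to 2^S$. For $a\notin A$ we put $R_a=\emptyset$.

The language EL is built from $\top$ and fluents by Boolean connectives and the diamonds $P_a$ of the relations $R_a$. We write $B_a$ for $\neg P_a\neg$. Agent $a$ exists at the worlds satisfying $P_a\top$.

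The next two definitions are those of Singh et al. (2022).

**Definition 2 (Agent-update frame).** A frame $U$ has a finite set $E$ of events and relations $O_a,O_a^+,O_a^-$ on $E$, empty for all but finitely many agents. Each event $u$ has a precondition $pre(u)$ in EL, and a postcondition that makes each fluent true, makes it false, or leaves it alone. Agent $a$ has

- a *solid arrow* from $u$ to $v$ if $uO_av$ and not $uO_a^-v$;
- a *dashed arrow* from $u$ to $v$ if $uO_a^+v$ and $u$ has no $O_a^-$-successor.

Agent $b$ is an *observer* at $u$ if $u$ is its own only $O_b$-successor.

**Definition 3 (Sum-product update).** The worlds of $M*U$ are the pairs $(s,u)$ with $M,s\models pre(u)$. Their fluents are those of $s$, modified by the postcondition of $u$. The relation of $a$ is the transitive closure of the following steps between these worlds.

- *Unforgotten:* $(s,u)\to(t,v)$, if $sR_at$ and $a$ has a solid arrow from $u$ to $v$.
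- *Ascribed:* $(s,u)\to(s,v)$, if $a$ has a dashed arrow from $u$ to $v$.
- *Inherited:* $(s,u)\to(t,u)$, if $a$ has a dashed arrow leaving $u$ and $sR_bt$ for an observer $b$ at $u$.

An event is *void* if its precondition is $\bot$. Giving $b$ an $O_b$-arrow from every event to a new void event makes $b$ *silent*: nobody inherits from it, and nothing else changes.

For a set $\mathcal U$ of frames, $DEL(\mathcal U)$ extends EL with formulas $\langle U,u\rangle\phi$ for $U\in\mathcal U$. Such a formula holds at $s$ if $(s,u)$ is a world of $M*U$ satisfying $\phi$. Unions of updates abbreviate disjunctions, so we omit them.

PDL has Boolean connectives and formulas $\langle\pi\rangle\phi$, with programs
$$\pi::=a\mid\ ?\phi\mid \pi;\pi\mid\pi\cup\pi\mid\pi^*$$
interpreted as usual. Every satisfiable formula of PDL with converse has a finite model (Fischer & Ladner, 1979). Undirected reachability is in L (Reingold, 2008), and NL is closed under complement (Immerman, 1988; Szelepcsényi, 1988).

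## 3 Honest and Tangled Frames

An arrow of a model is *one-way* if the same agent does not have the reverse arrow. An arrow of a frame is one-way if the same agent has no reverse arrow of the same kind, solid or dashed.

**Definition 4 (Honest, tangled).** A model is *honest* if it has no one-way arrow. In a frame, disregard the void events. The frame is *honest* if no remaining arrow is one-way. It is *tangled* if a one-way arrow lies on a directed cycle of remaining arrows, of any agents and kinds.

Honest frames take honest models to honest models, since every step in Definition 3 can then be reversed.

### 3.1 Examples

**Example 1.** A warden $c$ is publicly introduced to residents $a$ and $b$. There is one event, with solid loops for $a,b$ and a dashed loop for $c$. This frame is honest. On an S5 model it gives the warden the common knowledge relation $(R_a\cup R_b)^*$.

**Remark 1.** Axiom 9 of Singh et al. (2022) unfolds only one step of the transitive closure. It fails at $s$ in Example 1 if the only nontrivial classes are $\{s,t\}$ for $a$ and $\{t,r\}$ for $b$, and $p$ holds only at $r$. We follow their semantics and do not use their reduction to EL.

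**Example 2.** The mouse tells the fox of a gruffalo. There are events $u$ and $v$. The mouse has solid loops at both, the fox has solid arrows from both to $v$, and the gruffalo has a dashed loop at $v$. This frame is neither honest nor tangled. It stays untangled if we add layers of eavesdroppers and deceivers whose new events point only to themselves and to earlier layers.

**Example 3 (A rumour).** It is rumoured that $p$. Event $u$ has precondition $p$, and event $v$ has precondition $\neg p$. The fox believes the rumour, so it has solid arrows from both events to $u$. The owl keeps an open mind, so it has all four solid arrows. The fox's arrow from $v$ to $u$ is one-way, and the owl leads back to $v$. This frame is tangled.

### 3.2 Levels of deception

A *story* is a finite sequence $T=U_1\cdots U_n$ of frames, and $M*T=M*U_1*\cdots*U_n$. A *course* of $T$ is a tuple $x=(x_1,\dots,x_n)$ of events, one from each frame. Worlds of $M*T$ are written $(s,x)$.

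**Definition 5 (Level).** The *level* of $T$ is the supremum, over finite honest $M$, of the number of one-way arrows along a path in $M*T$. Paths may repeat arrows. The story is *flat* if, for finite honest $M$, no one-way arrow joins two worlds of the same course.

For a transitive and Euclidean agent, an arrow leaving a world is one-way exactly when the agent wrongly excludes that world. So the level counts errors nested within errors.

Suppose $U$ does not mention the agent $c$. To add $c$ as an *onlooker at* a set $F$ of events, give it solid loops at the events of $F$ and make it silent. It then survives just those events, knows which of them occurred, and influences nobody.

**Definition 6 (Library).** A *library* is a set of frames that contains all honest frames and is closed under adding an onlooker at any set of events.

**Lemma 1.**

1. A story of untangled frames is flat and has finite level.
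2. If every story over a library has finite level, then every story over it is flat.
3. A tangled frame has infinite level after suitably changing the preconditions of its non-void events and adding one onlooker.

*Proof.* (1) Order the non-void events of each frame by reachability. We claim that an arrow from course $x$ to course $y$ has each $y_i$ reachable from $x_i$, and that it has a reverse if each $x_i$ is also reachable from $y_i$.

Use induction on the length of the story. The claim holds for each step of Definition 3, by the induction hypothesis and because frame arrows on cycles have reverses. It passes to the transitive closure: if the end courses of a sequence of steps are mutually reachable, so are all the intermediate ones.

Flatness follows at once. Each one-way arrow moves some coordinate to a later strongly connected component, so the level is at most the total number of events.

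(2) Suppose a one-way arrow of $M*T$ stays within a course. Add to $M$ a fresh agent relating all worlds, and make it an onlooker at all events of $T$. Afterwards it relates any two worlds of the same course. The one-way arrow now lies on a cycle, so the new story has infinite level.

(3) Let a one-way $a$-arrow from $u$ to $v$ lie on a cycle. Take worlds $o,s,t$, each made definable by a fresh agent that exists only there. Give every agent of the frame a loop at $o$. Add an agent $e$ relating all three worlds, and make it an onlooker everywhere.

Let every non-void event be executable at $o$. If the arrow is solid, give $a$ the further class $\{s,t\}$, and allow only $u$ at $s$ and only $v$ at $t$. If it is dashed, allow only $u$ and $v$ at $s$, and nothing at $t$.

By Definition 3, there is a one-way $a$-arrow from $(s,u)$ to $(t,v)$ in the first case, and to $(s,v)$ in the second. From there $e$ leads to $(o,v)$, the cycle leads to $(o,u)$, and $e$ returns to $(s,u)$. ∎

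The rumour has infinite level as it stands. Apply it to the two-world S5 model in which neither animal knows whether $p$.

### 3.3 Reversible programs

The *mirror image* $\rho^\smile$ of a program reverses its compositions and leaves agents and tests unchanged. On honest models it denotes the converse of $\rho$. Put
$$\rho^\circledast=(\rho\cup\rho^\smile)^*.$$
We identify $\rho^\circledast$ with its mirror image.

**Definition 7 (Reversible PDL).** RPDL is PDL with $\circledast$ in place of $*$, also inside tests. Its programs are called *reversible*.

It is convenient to reduce RPDL to undirected connectivity. A *property* selects a set of worlds in each honest model. A *network* $\Gamma$ is a finite undirected graph with a property $\theta_q$ at each vertex $q$, an agent or the sign $=$ on each edge, and distinguished vertices $in$ and $out$.

The graph $M\times\Gamma$ has the vertices $(s,q)$ with $s\in\theta_q$. An $a$-edge between $q$ and $q'$ joins $(s,q)$ to $(t,q')$ whenever $sR_at$. An $=$-edge does so whenever $s=t$. The property $[\Gamma]$ holds at $s$ if $(s,in)$ is a vertex connected to some $(t,out)$.

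**Lemma 2.** Let $\mathcal C$ be a class of properties that contains $\top$ and the fluents and is closed under Boolean operations. Suppose it contains $[\Gamma]$ whenever it contains the vertex properties of $\Gamma$. Then $\mathcal C$ contains every property definable in RPDL.

*Proof.* Call $\rho$ *good* if $\langle\rho\rangle$ maps $\mathcal C$ into itself. It suffices to show, by induction on length, that reversible programs with tests in $\mathcal C$ are good. Tests, unions and compositions are immediate. For an agent, use a network with one edge.

Consider $\langle\rho^\circledast\rangle\psi$. Take the automaton of Thompson (1968) for $\rho$, whose states are the entries and exits of subexpressions. Let $\alpha_q$ describe the words leading from the initial state to $q$, and $\beta_q$ those leading from $q$ to the final state. These programs are built by union and composition from $?\top$, subprograms of $\rho$, and their mirror images. By induction,
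$$\theta_q=\langle\alpha_q^\smile\rangle\top\wedge\langle\beta_q\rangle\top$$
is in $\mathcal C$. It holds at $s$ exactly when $(s,q)$ lies on an accepting run in $M$.

Form a network by forgetting the directions of the transitions. Empty transitions and test transitions become $=$-edges. A test is the only transition leaving its source $q$, so $\theta_q$ already implies it. Add a vertex $in$ with property $\top$. Join it by $=$-edges to the initial state, the final state, and a new vertex $out$ with property $\psi$.

If $s\,\rho\,t$, an accepting run connects $(s,in)$ to $(t,in)$. Conversely, accepting runs through the same vertex $(r,q)$ can be spliced, so all their starting and ending worlds lie in one class of $\rho^\circledast$. Assign that class to $(r,q)$, and assign the class of $s$ to $(s,in)$ and $(s,out)$. Vertices joined by a transition lie on a common accepting run, and the added edges also preserve the assignment. So it is constant on components. Hence $[\Gamma]=\langle\rho^\circledast\rangle\psi$. ∎

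## 4 What stories can do

### 4.1 A story is described

A *description* of $T$ consists of formulas $\delta_x,\nu_{x,p}$ and programs $\pi^a_{xy}$, for courses $x,y$, such that in every honest $M$:

- $\delta_x$ holds at $s$ iff $(s,x)$ is a world of $M*T$;
- $\nu_{x,p}$ holds at $s$ iff $(s,x)$ is a world satisfying $p$;
- $s\,\pi^a_{xy}\,t$ iff $M*T$ has an $a$-arrow from $(s,x)$ to $(t,y)$.

A description translates each EL formula $\phi$ into a formula $\phi^x$ saying that $(s,x)$ is a world satisfying $\phi$:
$$\top^x=\delta_x,\qquad p^x=\nu_{x,p},\qquad(\neg\phi)^x=\delta_x\wedge\neg\phi^x,$$
$$(\phi\wedge\psi)^x=\phi^x\wedge\psi^x,\qquad(P_a\phi)^x=\bigvee_y\langle\pi^a_{xy}\rangle\phi^y.$$

**Lemma 3.** Every story has a description in PDL. A story whose prefixes (including itself) are all flat has a description in RPDL.

*Proof.* The empty story is described by $\top$, $p$ and $a$. Suppose $T$ is described, and consider $TU$. Put $\delta_{xu}=pre(u)^x$. Let $\nu_{xu,p}$ be its conjunction with $\top$, $\bot$ or $\nu_{x,p}$, according to the postcondition.

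Fix $a$. The steps from course $xu$ to course $yv$ are given by $?\delta_{xu};\sigma;?\delta_{yv}$, where $\sigma$ is the union of:

- $\pi^a_{xy}$, if $a$ has a solid arrow from $u$ to $v$;
- $?\top$, if $x=y$ and $a$ has a dashed arrow from $u$ to $v$;
- $\pi^b_{xy}$ for each observer $b$ at $u$, if $u=v$ and $a$ has a dashed arrow leaving $u$.

An empty union is $?\bot$. Call these step programs $\kappa_{ij}$, where $i,j$ range over courses of $TU$. Kleene's algorithm computes the transitive closure by performing, for each course $k$ in turn, the simultaneous replacement
$$\kappa_{ij}:=\kappa_{ij}\cup(\kappa_{ik};\kappa_{kk}^*;\kappa_{kj}).$$
This proves the first assertion.

If $TU$ is flat, run the algorithm with $\circledast$ instead of $*$. This can only enlarge the relations. Fix a finite honest model, and let $R_{ij}$ be the relation that the final $\kappa_{ij}$ should denote. By flatness $R_{kk}$ is symmetric as well as transitive. So $\kappa_{kk}\subseteq R_{kk}$ implies $\kappa_{kk}^\circledast\subseteq R_{kk}\cup\mathrm{id}$, and every replacement preserves $\kappa_{ij}\subseteq R_{ij}$. The two algorithms therefore agree on finite honest models.

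Suppose they disagreed on some honest model. For their outputs $\kappa,\kappa'$ and a new letter $r$, the formula $\langle\kappa\rangle r\leftrightarrow\langle\kappa'\rangle r$ could then be falsified. Substitute $(b\cup b^{-1})^+$ for each agent $b$, and apply the finite model property of PDL with converse. This gives a finite honest counterexample, a contradiction. ∎

### 4.2 Honest moves

The following operations are carried out by honest frames on all models over a given finite set of agents, whether honest or not. Here $\theta$ is in EL. When a world has just one copy, we identify it with that copy.

1. *Announce $\theta$:* keep only the $\theta$-worlds.
2. *Set* a fluent to the value of $\theta$.
3. *Flag $\theta$:* give a fresh agent $f$ the identity relation on the $\theta$-worlds. We write $f$ also for $P_f\top$.
4. *Restrict $c$ to $\theta$:* keep the $c$-arrows with both ends in $\theta$.
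5. *Cross $c$ at $\theta$:* keep the $c$-arrows with exactly one end in $\theta$, and close transitively.
6. *Merge a group $G$ into $c$:* replace $R_c$ by $(R_c\cup\bigcup_{b\in G}R_b)^+$.
7. *Multiply* by a finite honest model $K$ over fresh agents: form $S\times K$, with fluents copied from $S$. Old agents move only the first coordinate, and agents of $K$ only the second.

For (1), use one event with solid loops.

For (2)–(5), use two events with preconditions $\theta$ and $\neg\theta$, and give each unaffected agent all four solid arrows. Then (2) uses postconditions, (3) a dashed $f$-loop at the first event, and (4) a solid $c$-loop there. Operation (5) uses the two solid $c$-arrows between the events.

For (6), use one non-void event with solid loops, silence the agents outside $G$, and give $c$ a dashed arrow to the void event.

For (7), take the worlds of $K$ as events and its arrows as dashed arrows. The old agents are silent and have solid loops.

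Restriction to $\bot$ deletes an agent, and merging into a fresh agent makes a copy. So agents can also be renamed.

**Lemma 4.** On honest models over any given finite set of agents, every RPDL formula can be flagged by a story of honest frames that otherwise leaves the model unchanged.

*Proof.* We apply Lemma 2 to the properties that can be flagged in this way. Only networks need an argument. Flag the vertex properties of $\Gamma$, and make a copy $b'$ of each agent $b$ labelling an edge. Extend $\Gamma$ by a vertex $o$ with property $\top$, joined to $in$ by an $=$-edge.

Take the vertices as events and their properties as preconditions. Old agents have a solid loop at $o$ only. Each $b'$ has solid arrows both ways along the $b$-edges. A fresh $c$ has dashed arrows both ways along the $=$-edges. Fresh agents $g$ and $h$ have dashed loops at $o$ and $out$ respectively. All agents are silent. This frame is honest.

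Apply it and merge the copies $b'$ into $c$. Now $c$ relates the ends of the nonempty paths in $M\times\Gamma$. So $P_ch$ holds at $(s,o)$ iff $[\Gamma]$ holds at $s$. Flag $P_ch$, announce $g$, and delete the helpers. ∎

### 4.3 One tangle is enough

Throughout this subsection, $\mathcal U$ is a library with a story of infinite level. Input models are honest and are over an arbitrary but fixed finite set of agents.

A *stack* over $M$ has worlds $S\times K$, for a finite $K$. Each *sheet* $S\times\{k\}$ is a copy of $M$ with its own flag. An agent $e$ relates exactly the pairs with the same first coordinate. For $k\ne l$, a *link* from $k$ to $l$ is an agent with relation $\{((s,k),(s,l))\mid s\in S\}$.

**Lemma 5.** Some story over $\mathcal U$ turns every input model into a stack of two sheets with a link.

*Proof.* Let $T=U_1\cdots U_n$ have infinite level. For some finite honest $N$, a path in $N*T$ has more one-way arrows than $T$ has courses. Two of them start in the same course. So there is a path $z_0,z_1,\dots,z_m$ whose first arrow is a one-way $a$-arrow, and whose ends have the same course.

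The idea is to run $T$ on a separate copy of $N$ at each world of the input $M$. Let $C$ consist of the agents of $N$ and those mentioned in $T$. Prepare $M$ as follows.

- Rename its agents away from $C$, and save its fluents in flags.
- Multiply by $N$, enriched with a flag for each world and an agent $e$ relating all its worlds.
- Set the fluents to their values in $N$.
- For each $i$ and each event $u$ of $U_i$, flag $\top$ by a fresh agent $f_{i,u}$.

Now apply $U_1,\dots,U_n$, with every agent outside $C$ as an onlooker at all events. The one exception is that in $U_i$, the agent $f_{i,u}$ is an onlooker only at $u$.

Preconditions and inheritance involve only the fluents and the agents in $C$, and these see only the $N$-coordinate. By induction on $n$, the resulting worlds are the pairs $(s,z)$ with $s\in S$ and $z$ in $N*T$. The agents of $M$ move only $s$, as in $M$. The agents in $C$ move only $z$, as in $N*T$. Agent $e$ relates $(s,z)$ to $(s,z')$ when $z,z'$ have the same course. Each set $S\times\{z\}$ is defined by a conjunction of flags.

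Copy $a$ to a fresh $d$, and merge $C$ into $e$. The chosen path, closed up by an $e$-arrow, is a cycle. So $e$ now relates $(s,z_0)$ and $(s,z_1)$ in both directions, and it still never changes $s$.

Announce the union of these two sheets, flag each, and cross $d$ at the first. Since the $a$-arrow was one-way, $d$ is now a link. Restore the fluents, delete the helpers and undo the renaming. ∎

**Lemma 6.** Take finitely many loop-free directed graphs on a finite set $K$, with edges labelled by input agents. Some story over $\mathcal U$ turns every input model into its stack on $K$, with one further agent for each graph. The relation of that agent is the transitive closure of
$$\{((s,k),(t,l))\mid k\xrightarrow{b}l\text{ is an edge and }sR_bt\}.$$

*Proof.* We may assume $|K|\ge2$. Apply Lemma 5. Multiply by $K$, equipped with flags and a universal agent, and merge that agent into $e$. This gives a stack on $\{0,1\}\times K$. Restricting $d$ to one element of $K$ leaves a link between two of its sheets.

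Given a link from $k$ to $l$ and a third sheet $m$, restrict a copy of $e$ to the sheets $l,m$. Merge the link into it, restrict to $k,m$, and cross at $k$. The result is a link from $k$ to $m$. Symmetrically, we obtain a link from $m$ to $l$. There are at least three sheets, so repeating these moves gives links between all ordered pairs of distinct sheets.

Identify $K$ with $\{0\}\times K$. For an edge $k\xrightarrow{b}l$, restrict a copy of the link from $k$ to $l$ to $P_b\top$. Merge into it a copy of $b$ restricted to sheet $l$, and cross at $k$. An honest relation is reflexive on its domain, so the result is exactly $\{((s,k),(t,l))\mid sR_bt\}$.

For each graph, merge the agents of its edges. Finally announce the sheets of $K$ and delete the helpers. ∎

Say that $T'$ *performs* $T$ if, for every input $M$, there is an isomorphism $M*T'\cong M*T$ that preserves the underlying world of $M$.

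**Lemma 7.** Stories over $\mathcal U$ can flag every PDL formula, and can perform every story of arbitrary frames.

*Proof.* For flags, use induction on the formula. The case to consider is $\langle\pi\rangle\psi$. Flag $\psi$, $\top$ and the tests of $\pi$. The relation of a flag is the corresponding test, so $\pi$ becomes a regular expression over agents of an honest model.

Choose an automaton for it with one initial state, a different single final state, and no loops. The flag of $\top$ serves for empty transitions and for subdividing loops. Lemma 6 gives an agent $c$ for this automaton. Let $f$ be the flag of the final sheet. Flag $P_c(f\wedge\psi)$, announce the initial sheet, and delete the helpers.

To perform $T$, take its description from Lemma 3. Flag $\top$, all $\delta_x$ and $\nu_{x,p}$, and all tests. Let $K$ consist of the courses of $T$ and the states of disjoint automata for the $\pi^a_{xy}$. The graph for $a$ contains these automata for $a$. It also has $\top$-edges from $x$ to the initial state of the automaton for $\pi^a_{xy}$, and from its final state to $y$.

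Apply Lemma 6. A nonempty path between course sheets splits, at its visits to course sheets, into $a$-arrows of $M*T$. Those arrows form a transitive relation. So on the course sheets the new agent has exactly the relation of $a$ in $M*T$.

Announce that the sheet is a course $x$ and that $\delta_x$ holds. Set the fluents according to the $\nu_{x,p}$. Delete the old agents and helpers, and rename the new agents. ∎

## 5 Expressiveness and complexity

### 5.1 Separation

**Theorem 1 (Separation).** Over finite S5 models with two agents and one fluent, no RPDL formula is equivalent to
$$\chi=\langle(a;?p;b;?\neg p)^*\rangle B_a\neg p.$$
Checking $\chi$ on these models is NL-complete.

*Proof.* Take a bipartite directed graph, with *even* and *odd* vertices. Make its edges the worlds of a model. Two edges are $a$-related if they share their even endpoint, and $b$-related if they share their odd endpoint. Let $p$ hold at the edges going from even to odd. Then $\chi$ holds at an edge iff its even endpoint can reach an even sink.

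Given any directed graph and a target, delete the edges leaving the target, put loops on all other vertices, and subdivide every edge. This reduces reachability to $\chi$. Every fixed PDL formula can be checked in NL, by closure of NL under complement.

For inexpressibility, consider the graph with vertices $(i,r)$, where $0\le i\le N$ and $r\in\{0,1\}$. The parity of a vertex is that of $i$. For $i\geq1$ there are three edges of *height* $i$:
$$(i,0)\to(i-1,0),\qquad(i,0)\to(i-1,1),\qquad(i,1)\to(i-1,1).$$
One further edge, $(0,1)\to(1,1)$, is given height 1. The only sink is $(0,0)$. At every even height, $\chi$ is true at the first edge and false at the third.

Call a property *blind above $k$* if, for all $N$, it is constant on each height greater than $k$. We show that the properties blind above some $k$ satisfy the hypotheses of Lemma 2. Only networks need an argument.

For $c\in\{a,b\}$, call heights $i,j\ge2$ *$c$-adjacent* if some worlds of those heights are $c$-related. The following facts are read off the graph.

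- (i) Arrows change height by at most one. Each class of $c$-adjacency consists of at most two consecutive heights.
- (ii) If $i,j$ are $c$-adjacent, every world of height $i$ is $c$-related to some world of height $j$.
- (iii) At each height $i\ge2$, one agent relates the first two worlds, and the other relates the last two.

Let the vertex properties of $\Gamma$ be blind above $k\ge1$. Define the *shadow* of $M\times\Gamma$ as follows. Its vertices are the pairs $(j,q)$ with $j>k$ and $\theta_q$ true at height $j$. Its edges are defined as in $M\times\Gamma$, using $c$-adjacency in place of $R_c$. Paths above height $k$ project to the shadow. By (ii), a shadow path lifts from every world of its starting height.

Fix $i>k+2$. If $\theta_{in}$ fails at height $i$, then $[\Gamma]$ fails throughout that height. Otherwise let $Z$ be the shadow component of $(i,in)$.

*Suppose $Z$ has edges of at most one agent.* By (i), its heights lie between $i-1$ and $i+1$. No path of $M\times\Gamma$ starting over $Z$ can then reach height $k$. So $[\Gamma]$ holds at a world of height $i$ iff $Z$ contains a vertex $(j,out)$. This condition does not depend on the world.

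*Suppose $Z$ has edges of both agents.* Since $Z$ is connected, some set of vertices connected by $=$-edges meets both an $a$-edge and a $b$-edge. Let $(j,q)$ belong to this set.

Let $s,s'$ be $c$-related worlds of height $j$. From $(s,q)$, follow $=$-edges to the $c$-edge and cross it, using (ii). Since $s$ and $s'$ have the same $c$-class, we can cross back to $s'$ and return to $(s',q)$. By (iii), all three vertices over $(j,q)$ are connected. Lifting a shadow path from $(i,in)$ to $(j,q)$ shows that the three vertices over $(i,in)$ are connected too.

In both cases $[\Gamma]$ is constant at height $i$. Thus every RPDL formula is blind above some $k$, whereas $\chi$ is not. ∎

### 5.2 The two logics

**Theorem 2 (Dichotomy).** Let $\mathcal U$ be a library, and consider honest initial models over a finite set $A$ of agents.

1. Suppose every story over $\mathcal U$ has finite level. Then $DEL(\mathcal U)$ has exactly the expressive power of RPDL, and each fixed formula can be checked on finite models in logarithmic space.
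2. Suppose some story over $\mathcal U$ has infinite level. Then every story of arbitrary frames is performed by a story over $\mathcal U$, and $DEL(\mathcal U)$ has exactly the expressive power of PDL.

Case 1 holds if $\mathcal U$ has no tangled frame. If $\mathcal U$ is closed under changing the preconditions of non-void events, it holds only then. Given at least two agents and one fluent, the logic of case 2 is strictly stronger, and has a fixed formula whose model checking problem is NL-complete.

*Proof.* By Lemma 3, every story has a PDL description. In case 1, Lemma 1(2) makes every story over $\mathcal U$ flat, so these stories have RPDL descriptions.

Extend the translation of Section 4.1 by $(\langle U,u\rangle\phi)^x=\phi^{xu}$, where the right side uses the description of $TU$. This is a recursion on formulas, for all stories over $\mathcal U$ at once. Apply it to the empty story, and replace agents outside $A$ by $?\bot$. This gives both upper bounds on expressive power.

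Conversely, suppose $U_1\cdots U_n$ flags $\phi$ by $f$. Then $\phi$ is equivalent to
$$\bigvee_x\langle U_1,x_1\rangle\cdots\langle U_n,x_n\rangle P_f\top.$$
So Lemmas 4 and 7 give the lower bounds. Lemma 7 also gives the assertion about performing stories.

By Reingold's theorem, the properties checkable in logarithmic space are closed under networks. By Lemma 2 they include RPDL. The remaining assertions are Lemma 1(1), Lemma 1(3) and Theorem 1. ∎

In particular, all untangled frames together say no more than the honest frames. The least library containing the rumour of Example 3 performs every story.

### 5.3 Fixed populations

Let AMC be the action model logic of van Ditmarsch et al. (2008). It has individual knowledge, common knowledge $C_G$, and product updates by frames of equivalence relations. Preconditions may be arbitrary AMC formulas. We also allow the postconditions of Definition 2.

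Let $\mathrm{AMC}^+$ allow, more generally, all transitive untangled frames with solid arrows only. These include private announcements.

**Theorem 3 (Action model logic).** Over S5 models, $\mathrm{AMC}^+$ translates into RPDL. Over finite S5 models:

1. with two agents and one fluent, $\mathrm{AMC}^+$ is strictly weaker than PDL;
2. with three agents and two fluents, AMC is strictly weaker than the logic of honest agent updates.

*Proof.* For transitive frames with solid arrows only, product update and sum-product update coincide. Lemma 1(1) does not depend on the form of the preconditions. The induction step of Lemma 3 needs only their translations. Since preconditions are subformulas, the recursion in the proof of Theorem 2 covers nested preconditions.

For $C_G$, extend the current story by merging $G$ into a fresh agent. The description of this longer story supplies reversible programs for $(\bigcup_{a\in G}R_a)^+$. This proves the translation, and Theorem 1 gives (1).

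For (2), take worlds $(i,r)$ with $0\le i\le N$ and $r\in\{0,1\}$. Call $i$ the *column* of $(i,r)$, and $(i,1-r)$ its *twin*. The nontrivial equivalence classes are:

- $\{(i,r),(i+1,r)\}$ for $a$, $b$ or $c$, according as $i\equiv0$, $1$ or $2\pmod 3$;
- $\{(i,0),(i,1)\}$ for $c$, when $i\equiv1\pmod 3$.

Let $p$ fail exactly in the columns $i\equiv1\pmod3$, and let $q$ hold only at $(0,0)$. Restrict $c$ to $p$, and merge $a,b,c$ into a newcomer $g$. After these honest updates, $P_gq$ holds exactly when $r=0$.

Call a property *balanced* if there is a $k$ such that, for all $N$, it agrees on twins beyond column $k$. We prove the following by induction on AMC formulas $\phi$. If $T$ is a sequence of S5 frames whose properties $\delta_x$ are balanced, then each $\phi^x$ is balanced. For the empty sequence this gives (2).

Fluents and Boolean connectives are immediate. For an update, apply the hypothesis first to its preconditions and then to the longer sequence. Individual knowledge is $C_{\{a\}}$, so only $C_G\psi$ remains.

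Beyond some column $k$, swapping twins is an automorphism of the updated model that preserves $\psi$. Consider a world in a column $i>k+3$. If its $G$-component stays within two columns of $i$, the swap carries that component onto the component of its twin.

Otherwise a $G$-path reaches column $i+3$ or $i-3$ while staying beyond $k$. It uses all three agents, so $c\in G$. It also visits a column congruent to 1. There $c$ relates a world to its twin, because the frames are reflexive. Following the swapped path back connects the original world to its twin. In either case $C_G\psi$ agrees on the two. ∎

### 5.4 Decidability

Theorem 2 concerns whole libraries. We now ask whether a single modality needs deception. When a story has propositional preconditions, the programs of its PDL description in Lemma 3 have propositional tests. The next theorem applies to each of them.

To *evaluate* a fixed program $\pi$ is to decide, given a finite honest model and two sets $Start$ and $End$ of worlds, whether $\pi$ relates a member of $Start$ to a member of $End$.

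**Theorem 4 (Single modalities).** There is an algorithm which, given a PDL program $\pi$ with propositional tests, either returns a reversible program equivalent to $\pi$ on honest models, or correctly reports that evaluating $\pi$ is NL-complete.

Reversible programs can be evaluated in L, by the argument in Theorem 2. So unless $\mathrm L=\mathrm{NL}$, such a program can be made reversible exactly when it can be evaluated in logarithmic space.

*Proof.* A *marked model* is an honest model over the agents of $\pi$, with sets $Start$ and $End$. It is *safe* if $\pi$ contains no pair in $Start\times End$. Homomorphisms preserve arrows, marks and the values of fluents. They preserve $\pi$, so a model that maps to a safe model is safe.

*A template.* We construct a finite safe $D$ to which every safe model maps. Take an automaton for $\pi$ with state set $Q$. A world of $D$ is a tuple $(v,X,(Y_a)_a)$, where:

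- $v$ is a valuation, and $X\subseteq Q$ is closed under empty transitions and under tests true in $v$;
- each $Y_a$ is either undefined, or satisfies $X\subseteq Y_a\subseteq Q$ and has all its $a$-successors in $X$.

Two worlds are $a$-related if they have the same defined $Y_a$. A world is in $Start$ if $X$ contains the initial state. It is in $End$ if $X$ contains no final state.

A run beginning in $Start$ always has its state in the current $X$, so $D$ is safe. Given a safe $M$, let $X(s)$ be the set of states reachable at $s$ from $Start$. Where $a$ exists, put $Y_a(s)=\bigcup_{sR_at}X(t)$. Together with the valuation, this maps $M$ to $D$.

Replace $D$ by a smallest induced submodel to which it maps. Every endomorphism of $D$ is then an automorphism.

Let $\Sigma$ consist of the programs $?v;a;?v'$, for valuations $v,v'$. For $w\in\Sigma^+$, let $h(w)$ be the relation it denotes in $D$. The image $H$ of $h$ is a finite computable semigroup. The algorithm checks whether there are an idempotent $m\in H$ and worlds $x,y$ with
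$$x\,m\,x,\qquad y\,m\,y,\qquad x\,m\,y,\qquad\text{not }y\,m\,x.\tag{$\ast$}$$

*Suppose $(\ast)$ occurs*, with $m=h(w)$. Then $x$ and $y$ are distinct and have the same valuation. Take a directed graph with vertices $s\neq t$. To a copy of $D$, add a world with that valuation for each vertex, identifying $s$ with $y$ and $t$ with $x$. Replace each edge by a fresh path spelling $w$. Close every relation under symmetry and transitivity. This takes logarithmic space, and the closure does not change the homomorphisms into the honest model $D$.

If $t$ is not reachable from $s$, map the reachable vertices to $y$, the other vertices to $x$, and $D$ to itself. By $(\ast)$ this extends along every added path, so the model is safe.

Conversely, a safe model has a homomorphism to $D$. After composing with an automorphism, we may assume it fixes the copy of $D$. A path from $s$ to $t$ would then give $y\,m\,x$, by idempotence. So evaluation is NL-hard, and it is plainly in NL.

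*Suppose $(\ast)$ does not occur.* We first show that each idempotent $m\in H$ is symmetric on $\mathrm{dom}(m)\cap\mathrm{ran}(m)$. Any pair in $m$ is joined by arbitrarily long $m$-paths. Since $D$ is finite and $m$ is transitive, the pair is joined through a world with an $m$-loop. So if $x\,m\,y$ with $x\in\mathrm{ran}(m)$ and $y\in\mathrm{dom}(m)$, there are looped worlds $l,l'$ with $l\,m\,x$ and $y\,m\,l'$. Then $l\,m\,l'$. The absence of $(\ast)$ gives $l'\,m\,l$, and hence $y\,m\,x$.

For a program $\rho$, put
$$\tau=\langle\rho\rangle\top\wedge\langle\rho^\smile\rangle\top,\qquad\rho^\dagger=\rho;?\tau;(?\tau;\rho;?\tau)^\circledast;\rho.$$
In every honest model, $\rho^\dagger$ contains $\rho^n$ for all $n\ge2$. In $D$, if $\rho$ is contained in an idempotent $m\in H$, then so is $\rho^\dagger$, by the symmetry just proved.

We now use the factorisation forest theorem (Simon, 1990). It says that every word of $\Sigma^+$ has a factorisation tree of height at most $9|H|$, with letters at the leaves. Each inner node either has two children, or has children that are all mapped to the same idempotent.

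Let $\rho_{0,m}$ be the union of the letters mapped to $m$. Let $\rho_{i+1,m}$ be the union of $\rho_{i,m}$, of all $\rho_{i,m'};\rho_{i,m''}$ with $m'm''=m$, and of $\rho_{i,m}^\dagger$ if $m$ is idempotent. Put $\rho_m=\rho_{9|H|,m}$. These reversible programs have three properties.

- In every honest model, $\rho_m$ contains each word of $h^{-1}(m)$, by induction on its factorisation tree.
- In $D$, $\rho_m\subseteq m$, by induction on $i$.
- Homomorphisms preserve $\rho_m$, since its tests use negation only in propositional formulas.

Write $\pi$ as the union of a propositional test $?\theta$, for the runs that follow no arrow, and a set of words of $\Sigma^+$. The algorithm returns
$$\pi'=\ ?\theta\ \cup\ \bigcup\{\rho_m\mid m\in H,\ m\cap(Start\times End)=\emptyset\}.$$
Since $D$ is safe, the image of each word of $\pi$ avoids $Start\times End$. Hence $\pi\subseteq\pi'$.

If $\pi$ does not relate $s$ to $t$ in an honest $M$, mark $Start=\{s\}$ and $End=\{t\}$. This model is safe, so it maps to $D$. By the last two properties, no $\rho_m$ occurring in $\pi'$ relates $s$ to $t$. Hence $\pi'\subseteq\pi$. ∎

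## 6 Related work and discussion

The frames, the update, and the warden and gruffalo scenarios come from Singh et al. (2022). Symmetric and transitive models for agents that may be absent are studied by Goubault, Ledent, and Rajsbaum (2022).

Translations of product update into PDL are due to Baltag et al. (2022) and van Benthem et al. (2006). The first half of Lemma 3 adapts the program transformers of the latter, which also rest on Kleene's algorithm. Descriptions resemble the program-defined transformations of Girard, Seligman, and Liu (2012). Kuijer (2014) compares common knowledge logics with announcements and arrow updates. We know of no earlier classification of this kind for agent updates, or separation of S5 action model logic from PDL.

Symmetric computation goes back to Lewis and Papadimitriou (1982), and symmetric transitive closure logic to Immerman (1987). RPDL is a modal counterpart. Egri, Larose, and Tesson (2008) proved that symmetric Datalog cannot express directed reachability. Theorem 1 exploits the same inability to tell a path from a zigzag, in a setting with nested negation and S5 models. Bodirsky and Starke (2025) study a monadic fragment of symmetric Datalog close to our networks.

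Theorem 4 uses several ideas from constraint satisfaction. Finite templates for path queries appear in Calvanese, De Giacomo, Lenzerini, and Vardi (2000), and in Bodirsky, Semanišinová, and Lutz (2023). Pattern $(\ast)$ is a form of the circular N of Egri, Hell, Larose, and Rafiey (2014). An L/NL alternative for constraint problems in linear Datalog follows from Larose and Tesson (2009) and Kazda (2018). What Theorem 4 adds is that the easy cases have reversible programs, so that honest agent updates express their modalities.

### 6.1 Discussion

Our classification is relative to honest initial models and to libraries. The simulations use fresh agents, onlookers and void events freely, and we have made no attempt to keep the stories short. Sets of frames that omit some honest frames, or forbid onlookers, may give other logics. In particular, Theorem 3 says nothing about tangled actions in a fixed population.

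Theorem 4 is limited to programs with propositional tests. We do not know whether every PDL formula is, over honest models, either equivalent to an RPDL formula or NL-hard. Nor do we know whether definability in RPDL is decidable. A decision procedure would tell, for any property expressible by agent updates, whether it can be expressed without a lie.

## References

Baltag, A., Moss, L. S., & Solecki, S. (1998). The logic of public announcements, common knowledge, and private suspicions. *TARK*.

Baltag, A., Moss, L. S., & Solecki, S. (2022). Logics for epistemic actions: Completeness, decidability, expressivity. arXiv:2203.06744.

Bodirsky, M., Semanišinová, Ž., & Lutz, C. (2023). The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654.

Bodirsky, M., & Starke, F. (2025). Symmetric linear arc monadic Datalog and gadget reductions. *ICDT*.

Calvanese, D., De Giacomo, G., Lenzerini, M., & Vardi, M. Y. (2000). View-based query processing and constraint satisfaction. *LICS*.

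Egri, L., Hell, P., Larose, B., & Rafiey, A. (2014). Space complexity of list H-colouring: A dichotomy. *SODA*.

Egri, L., Larose, B., & Tesson, P. (2008). Directed st-connectivity is not expressible in symmetric Datalog. *ICALP*.

Fischer, M. J., & Ladner, R. E. (1979). Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences, 18*.

Girard, P., Seligman, J., & Liu, F. (2012). General dynamic dynamic logic. *Advances in Modal Logic, 9*.

Goubault, É., Ledent, J., & Rajsbaum, S. (2022). A simplicial model for KB4n: Epistemic logic with agents that may die. *STACS*.

Immerman, N. (1987). Languages that capture complexity classes. *SIAM Journal on Computing, 16*.

Immerman, N. (1988). Nondeterministic space is closed under complementation. *SIAM Journal on Computing, 17*.

Kazda, A. (2018). n-permutability and linear Datalog implies symmetric Datalog. *Logical Methods in Computer Science, 14*. arXiv:1508.05766.

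Kuijer, L. B. (2014). The expressivity of update logics. *Journal of Logic and Computation*.

Larose, B., & Tesson, P. (2009). Universal algebra and hardness results for constraint satisfaction problems. *Theoretical Computer Science, 410*.

Lewis, H. R., & Papadimitriou, C. H. (1982). Symmetric space-bounded computation. *Theoretical Computer Science, 19*.

Reingold, O. (2008). Undirected connectivity in log-space. *Journal of the ACM, 55*.

Simon, I. (1990). Factorization forests of finite height. *Theoretical Computer Science, 72*.

Singh, S., Lodaya, K., & Khemani, D. (2022). Changing agents and ascribing beliefs in dynamic epistemic logic. arXiv:2211.02452.

Szelepcsényi, R. (1988). The method of forced enumeration for nondeterministic automata. *Acta Informatica, 26*.

Thompson, K. (1968). Regular expression search algorithm. *Communications of the ACM, 11*.

van Benthem, J., van Eijck, J., & Kooi, B. (2006). Logics of communication and change. *Information and Computation, 204*.

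van Ditmarsch, H., van der Hoek, W., & Kooi, B. (2008). *Dynamic epistemic logic*. Springer.
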